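# Ensemble Size for Robust Policy Improvement in Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

ARMOR (Bhardwaj et al., 2023) avoids degrading an arbitrary reference policy by playing against every model that fits the data. Its implementation keeps a single model. We ask how many models the guarantee needs when the output must be nearly optimal for an ensemble of $k$ data-consistent models. The ensemble may be chosen in any way, and its returns may be combined by a minimum, mean, quantile or worst-case regret.

We construct tabular instances with at most $S$ states, five actions and depth six, in which the version space is rectangular and the data do not cover the reference. With stationary Markov policies, avoiding a small constant degradation with probability $1-\delta\ge 1/2$ requires
$$k=\Omega\Big(\min\Big\{\frac{S}{\delta\log(1/\delta)},\ 2^{cS}\Big\}\Big)$$
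at every sample size, where $c>0$ is an absolute constant. Absolute pessimism needs one model on the same instances.

For a constant number of actions and $\delta\ge 2^{-cS}$, the bound is tight up to factors logarithmic in $S$ and $1/\delta$. If the output may be a mixture of policies, the answer drops to $\Theta(S)$ at fixed discount and fixed small tolerance.

## 1 Introduction

Offline reinforcement learning (RL) is often used to replace a policy that is already running, and the replacement should not be worse. Bhardwaj et al. (2023) showed that this can be guaranteed even when the data do not cover the running policy. Their algorithm, ARMOR, maximizes the worst-case improvement over this reference across a version space of Markov decision process (MDP) models. The objective is called relative pessimism, and the guarantee is called robust policy improvement (RPI).

A version space is usually too large to store, so implementations work with a few models. ARMOR's implementation trains just one, adversarially, and its authors present the absence of an ensemble as a main advantage.

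For absolute pessimism, which maximizes the worst-case return, there is a classical reason to expect one model to suffice. If the uncertainty is independent across state-action pairs, or *rectangular*, then some worst-case model has an optimal policy that solves the robust problem (Iyengar, 2005; Nilim and El Ghaoui, 2005). Relative pessimism is known to be computationally harder (Petrik et al., 2016; Engelen et al., 2026). Those results do not determine how many models are needed once computation is free and small errors are allowed. Appendix C discusses earlier work in more detail.

In this work, we determine that number up to logarithmic factors, for algorithms whose output is nearly optimal for their ensemble. The table gives worst-case sizes for five actions, a fixed discount, small constant tolerances and $2^{-cS}\le\delta\le1/2$.

| Goal | Policies | Necessary | Sufficient |
|---|---|---|---|
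| Absolute pessimism, rectangular (known) | deterministic or stochastic | $1$ | $1$ |
| RPI with probability $1-\delta$ | deterministic | $\Omega\big(\frac{S}{\delta\log(1/\delta)}\big)$ | $O\big(\frac S\delta\big)$ |
| RPI with probability $1-\delta$ | stochastic | $\Omega\big(\frac{S}{\delta\log(1/\delta)}\big)$ | $O\big(\frac{S\log S\log(1/\delta)}{\delta}\big)$ |
| RPI in every model of the version space | deterministic | $2^{\Omega(S)}$ | $2^{O(S)}$ |
| RPI in every model of the version space | mixtures | $\Omega(S)$ | $O(S)$ |

Confidence enters ARMOR's sample complexity through $\log(1/\delta)$. It enters the ensemble size almost linearly in $1/\delta$.

## 2 Preliminaries

**Markov Decision Process.** We consider MDPs with $S$ states, $A$ actions, rewards in $[0,1]$ and discount $\gamma\in(0,1)$. The expected discounted return of policy $\pi$ in model $M$ is $J_M(\pi)\in[0,V_{\max}]$. We use three policy classes:

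- $\Pi_{\rm det}$, the deterministic stationary Markov policies;
- $\Pi_{\rm sto}$, all stationary Markov policies;
- $\Pi_{\rm mix}$, the distributions over $\Pi_{\rm det}$, where the return of a mixture is the average return of its components.

**Offline RL.** The learner knows a finite model class $\mathcal M$ containing the true model $M^\star$, a policy class $\Pi$, and a reference $\pi_{\rm ref}\in\Pi$. It observes $n$ transitions drawn from the discounted occupancy of a behavior policy.

ARMOR forms the version space $\mathcal M_\alpha$ of models whose fitting loss is within $\alpha$ of the smallest. It returns a policy attaining
$$v^\star=\max_{\pi\in\Pi}\min_{M\in\mathcal M_\alpha}\Gamma_M(\pi),\qquad \Gamma_M(\pi):=J_M(\pi)-J_M(\pi_{\rm ref}).\tag{1}$$
Since $\pi_{\rm ref}\in\Pi$, we have $v^\star\ge0$. The proofs of both main theorems of Bhardwaj et al. use the output $\hat\pi$ only through the inequality $\Gamma_{M^\star}(\hat\pi)\ge v^\star$.

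**Robust Policy Improvement.** An algorithm, possibly randomized, has *$(\eta,\delta)$-RPI* on an instance if
$$\Pr\big[\Gamma_{M^\star}(\hat\pi)<-\eta\big]\le\delta\qquad\text{for every }M^\star\in\mathcal M .$$
ARMOR has $(0,\delta)$-RPI once $\alpha$ exceeds a constant times $\log(|\mathcal M|/\delta)$.

## 3 Ensemble Planning for Robust Policy Improvement

We describe planning with an ensemble through a property of the output. This leaves the choice of the ensemble unrestricted.

**Definition 1 (Ensemble planner).** A policy $\pi\in\Pi$ is *$\varepsilon$-supported* by a finite nonempty set $E$ of models if no $\pi'\in\Pi$ satisfies
$$J_M(\pi')>J_M(\pi)+\varepsilon\qquad\text{for all }M\in E.$$
An algorithm is a *$(k,\varepsilon)$-planner* if its output is always $\varepsilon$-supported by some $E\subseteq\mathcal M_\alpha$ with $|E|\le k$.

The set $E$ may depend on the data, the reference and the algorithm's randomness.

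To see what the definition covers, let $F:\mathbb R^E\to\mathbb R$ be nondecreasing with $F(x+t\mathbf 1)=F(x)+t$. A policy that maximizes $F\big((J_M(\pi))_{M\in E}\big)$ up to $\varepsilon$ is $\varepsilon$-supported, because a policy $\pi'$ as above would raise $F$ by more than $\varepsilon$. Examples are weighted means, quantiles, conditional value at risk, and
$$\min_{M\in E}\ J_M(\pi)+\psi(M)\tag{2}$$
for arbitrary offsets $\psi$. Objective (2) includes absolute pessimism, relative pessimism and minimax regret on $E$.

All our hard instances have the following form.

**Definition 2 (Layered instance).** The states lie in layers $0,\dots,L$, and each transition before layer $L$ advances one layer. Layer $L$ consists of absorbing states $\top$ and $\bot$. The reward is $1$ at $\top$ and $0$ elsewhere. The reference always takes action $0$.

- The initial state moves to $z$ with probability $1-\lambda$ and to $z'$ with probability $\lambda$.
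- The states of layer 2 are called *entries*. State $z'$ draws an entry from a known law $p_0$.
- At $z$, action $0$ draws an entry from an **unknown** law $p$. The other actions lead to a dead entry, from which $\bot$ is certain.
- Layer $L-1$ consists of a state $\mathsf{win}$ leading to $\top$, a state $\mathsf{lose}$ leading to $\bot$, and a set $U$ of *exits*.
- At $\omega\in U$, action $0$ reaches $\top$ with **unknown** probability $u(\omega)$. The other actions lead to $\bot$.

All remaining transitions are known. Let $\overline{\mathcal M}$ be the set of all models $(p,u)$. Let $\mathcal M$ be the finite subset in which $p$ is a point mass and $u\in\{0,1\}^U$. The behavior policy is uniform over actions, except that it avoids action $0$ at $z$ and at the exits.

The return of a policy is $V:=\gamma^L/(1-\gamma)$ times its probability of reaching $\top$. All models in $\overline{\mathcal M}$ generate the same data law and have the same fitting loss. Hence $\mathcal M_\alpha=\mathcal M$ for every $n$ and every $\alpha\ge0$, and ARMOR has $(0,0)$-RPI.

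This version space is rectangular. Robust dynamic programming therefore gives $\bar M\in\mathcal M$ and $\bar\pi\in\Pi_{\rm det}$ with
$$J_{\bar M}(\pi)\le J_{\bar M}(\bar\pi)\le J_M(\bar\pi)\qquad\text{for all }\pi\text{ and }M$$
(Iyengar, 2005; Nilim and El Ghaoui, 2005). So a $(1,0)$-planner solves absolute pessimism on every layered instance.

### 3.1 An Illustrative Toy Example

Take $L=4$ and $\lambda=1/2$. There are two exits $\omega_1,\omega_2$, and $p_0$ is uniform on two entries $e_1,e_2$. The actions at $e_i$ are as follows.

- Action $0$ moves to $\omega_i$ with probability $5/6$, and otherwise to $\mathsf{lose}$.
- Action $1$, which we call switching, moves to the other exit with probability $5/6$, and otherwise to $\mathsf{win}$.

In units of $V$, the advantages of switching at the two entries are
$$\tfrac16+\tfrac56\big(u(\omega_2)-u(\omega_1)\big)\qquad\text{and}\qquad\tfrac16+\tfrac56\big(u(\omega_1)-u(\omega_2)\big).$$
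Their sum is positive, and both entries are reached in every model. Whichever model the adversary picks, its optimal policy therefore switches at some entry, say $e_1$.

Now let the true model send $z$ to $e_1$ and have $u=(1,0)$. The policy gains at most
$$\Big(\tfrac34\cdot\big(-\tfrac23\big)+\tfrac14\cdot1\Big)V=-V/4 .$$
Thus every $(1,0)$-planner loses at least $V/4$ with probability at least $1/2$ in one of two models that the data cannot distinguish. Each switch is ruled out by some model, but no model rules out both.

### 3.2 Theoretical Analysis

Our first result extends the example to a number of models linear in $S$.

**Theorem 1 (Linear lower bound).** Let $G$ be a power of two and $\gamma\in(0,1)$. There is a layered instance with $3G+8$ states, two actions and $L=4$ with the following property. For each $\Pi\in\{\Pi_{\rm det},\Pi_{\rm sto},\Pi_{\rm mix}\}$, each sample size and each $(k,\varepsilon V)$-planner, some $M^\star\in\mathcal M$ satisfies
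$$\Pr\big[\Gamma_{M^\star}(\hat\pi)\le -V/10\big]\ \ge\ 1-\frac{64k}{G}-60\varepsilon .$$

One might expect $O(S\log(1/\delta))$ models to reduce the failure probability to $\delta$. Our main result shows that this is false for Markov policies.

**Theorem 2 (Lower bound at high confidence).** There are absolute constants $c>0$ and $S_0$ such that the following holds for all $S\ge S_0$, $\delta\in[0,1/2]$ and $\gamma\in(0,1)$. There is a layered instance with at most $S$ states, at most five actions and $L\le6$ on which, for $\Pi\in\{\Pi_{\rm det},\Pi_{\rm sto}\}$ and every sample size, each $(k,cV)$-planner with $(cV,\delta)$-RPI satisfies
$$k\ \ge\ c\,\min\Big\{\frac{S}{\delta\log(1/\delta)},\ 2^{cS}\Big\}.$$
For $\delta=0$, the first term is read as $+\infty$.

Both theorems continue to hold if the ensemble may be drawn from $\overline{\mathcal M}$.

The proof of Theorem 2 replaces each switch by a block of $O(\log(1/\delta))$ states. A policy earns a bonus in a block by using its actions to spell one of about $1/\delta$ codewords. Each codeword is harmful in some model, but any one model penalizes only a constant number of codewords appreciably. A small ensemble therefore leaves a profitable codeword in most blocks.

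The main difficulty is that a stochastic policy could hedge among codewords. We show that a Markov policy which hedges fails a local consistency test, and each such test is itself a model in the version space.

The next theorem gives nearly matching upper bounds. It needs neither layers nor rectangularity, and it preserves ARMOR's full value. For each $E$, fix a maximizer $\pi_E$ of $\min_{M\in E}\Gamma_M(\pi)$ over $\Pi$.

**Theorem 3 (Upper bound).** Let $\mathcal M_\alpha$ be any finite version space and let $\delta\in(0,1/2]$. There is a distribution over ensembles $E\subseteq\mathcal M_\alpha$ of size at most $k$ such that
$$\Pr_E\big[\Gamma_M(\pi_E)\ge v^\star\big]\ge1-\delta\qquad\text{for every }M\in\mathcal M_\alpha,$$
where

1. $k=\lceil\delta^{-1}\ln|\Pi|\rceil$ if $2\le|\Pi|<\infty$;
2. $k=O\big(\delta^{-1}SA\log(2S)\log(1/\delta)\big)$ if $\Pi=\Pi_{\rm sto}$.

For finite $\Pi$, a fixed ensemble of size at most $|\Pi|$ achieves this with $\delta=0$.

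The resulting $(k,0)$-planner inherits both ARMOR's RPI guarantee and its absolute performance guarantee, with $\delta$ added to the failure probability.

## 4 Consequences for Practical Implementation

**Convergence to a single model is unsafe on these instances.** The implementation of Bhardwaj et al. maintains an actor $\pi$, critics and one model $M$. Suppose that a run on a layered instance ends in the following state:

- the model satisfies $M\in\overline{\mathcal M}$;
- the actor's critic is uniformly within $\zeta$ of $Q_M^\pi$;
- the actor is within $\zeta$ of greedy for that critic at every state.

Then every advantage of $\pi$ in $M$ is at most $3\zeta$. By the performance difference lemma, $\pi$ is $3L\zeta$-optimal in $M$. If every run ends this way, the algorithm is a $(1,3L\zeta)$-planner and Theorem 1 applies, however the adversary was trained.

Small estimation errors do not change this. Suppose a layered model has the correct rewards, and its covered transitions are within total variation $\zeta'$ of the truth. Its returns are then within $L\zeta'V$ of those of a model in $\overline{\mathcal M}$, which adds at most $2L\zeta'V$ to the planning tolerance.

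This does not contradict the experiments of Bhardwaj et al. A slowly updated actor responds to many past models, and a pessimistic critic can hold it near the reference. On our instances, a safe implementation must keep its actor from becoming nearly optimal for its final model, if that model fits the data.

**Keeping all past models can take exponentially many rounds.** A natural alternative is constraint generation. In each round, the adversary adds one model to $E$, and the learner solves (1) again on $E$.

**Corollary 4.** Consider the instance of Theorem 2 for $\delta=0$, with $\Pi\in\{\Pi_{\rm det},\Pi_{\rm sto}\}$. Every iterate of constraint generation that uses fewer than $c\,2^{cS}$ models degrades the reference by more than $cV$ in some model of $\mathcal M_\alpha$. This holds for every adversary and every rule for breaking ties.

## 5 Discussion

*How much of the version space does an ARMOR policy depend on?*

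**Fixed points can need exponentially large representations.** Bhardwaj et al. show that every output of ARMOR is a fixed point of relative pessimism. Their fixed-point lemma identifies the fixed points with the maximizers of (2), over all $E\subseteq\mathcal M_\alpha$ and all $\psi$. That lemma cannot be restricted to small sets $E$, even approximately and even under rectangularity.

**Corollary 5.** In the setting of Corollary 4, suppose that an output of ARMOR maximizes (2) up to $cV$, for some $E\subseteq\mathcal M_\alpha$ and some $\psi$. Then $|E|\ge c\,2^{cS}$.

**Mixtures remove the dependence on confidence.** A mixture only has to be safe on average over its components. A randomized algorithm with Markov outputs must be safe for the policy it actually draws. This difference accounts for the factor $1/\delta$.

**Proposition 6.** Let $\Pi=\Pi_{\rm mix}$, let $\mathcal M_\alpha$ be finite, and let $\varepsilon>0$. Every output of ARMOR is $\varepsilon V_{\max}$-supported by at most $1+2\varepsilon^{-2}S\ln A$ models of $\mathcal M_\alpha$.

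Theorem 1 shows that the dependence on $S$ here is optimal.

## 6 Conclusion

On rectangular version spaces, one model supports absolute pessimism. For ensemble planners with Markov outputs and a constant number of actions, RPI needs $S/\delta$ models in the worst case, up to logarithmic factors, until the requirement becomes exponential in $S$.

These results have **limitations**.

- The lower bounds concern planners in the sense of Definition 1. They do not cover algorithms that regularize strongly toward the reference, stop early, or check a candidate against the whole version space and then fall back.
- The hard references are not covered by the data. This is the setting for which ARMOR's RPI guarantee was designed.
- The constants in Theorem 2 are very small, and we have not optimized them.
- Theorem 3 is an existence result and gives no efficient way to find the ensemble.

## References

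- I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 1994.
- M. Bhardwaj, T. Xie, B. Boots, N. Jiang, C.-A. Cheng. Adversarial model for offline reinforcement learning. *NeurIPS*, 2023. arXiv:2302.11048.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.
- G. Calafiore, M. Campi. The scenario approach to robust control design. *IEEE Transactions on Automatic Control*, 2006.
- C.-A. Cheng, T. Xie, N. Jiang, A. Agarwal. Adversarially trained actor critic for offline reinforcement learning. *ICML*, 2022.
- E. Druk, Y. Ishai. Linear-time encodable codes meeting the Gilbert–Varshamov bound and their cryptographic applications. *ITCS*, 2014.
- K. Engelen, S. Junges, G. A. Pérez, M. Suilen. Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929, 2026.
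- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 1987.
- G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 2005.
- D. Janz, A. Akhavan, C. Szepesvári. Sharp analysis of linear ensemble sampling. arXiv:2602.08026, 2026.
- R. Lipton, N. Young. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.
- A. Nilim, L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 2005.
- M. Petrik, Y. Chow, M. Ghavamzadeh. Safe policy improvement by minimizing robust baseline regret. arXiv:1607.03842, 2016.
- L. Rickard, A. Abate, K. Margellos. Learning robust policies for uncertain parametric Markov decision processes. arXiv:2312.06344, 2023.
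- M. Rigter, B. Lacerda, N. Hawes. RAMBO-RL: Robust adversarial model-based offline reinforcement learning. *NeurIPS*, 2022.
- D. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Transactions on Information Theory*, 1996.
- M. Uehara, W. Sun. Pessimistic model-based offline reinforcement learning under partial coverage. *ICLR*, 2022.
- B. H. Zhang, T. Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. arXiv:2405.06797, 2024.

## A Proofs for Section 3

### A.1 Technical Tools

Inner products are normalized: $\langle x,x'\rangle$ is the average of $x_ix'_i$ over the coordinates. For $G$ a power of two, $h_1,\dots,h_G\in\{\pm1\}^G$ denote the rows of a Hadamard matrix. They are orthonormal.

**Normal policies.** Call a policy in a layered instance *normal* if it takes action $0$ at $z$ and at every exit. Let $\pi^\circ$ be the policy obtained from $\pi$ by imposing these choices. For a mixture, impose them on each component.

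The replaced actions have value zero, so $J_M(\pi^\circ)\ge J_M(\pi)$ for every $M\in\overline{\mathcal M}$. If $E$ $\varepsilon$-supports $\pi$, it therefore $\varepsilon$-supports $\pi^\circ$. Also, any degradation suffered by $\pi^\circ$ is suffered by $\pi$. It thus suffices to prove the lower bounds for normal policies.

Let $q_e^\pi$ be the law of the state in layer $L-1$ when $\pi$ is started at entry $e$. Extend $u$ by $u(\mathsf{win})=1$ and $u(\mathsf{lose})=0$, and put
$$\Delta^\pi(e,u)=\sum_\omega\big(q_e^\pi(\omega)-q_e^{\pi_{\rm ref}}(\omega)\big)u(\omega).$$
This is zero at the dead entry. For normal $\pi$ and $M=(p,u)$,
$$\frac{\Gamma_M(\pi)}V=(1-\lambda)\sum_ep(e)\Delta^\pi(e,u)+\lambda\sum_ep_0(e)\Delta^\pi(e,u).\tag{3}$$

**Published results.** Besides Hoeffding's inequality and the finite minimax theorem, we use the following.

- **(F1)** (Spielman, 1996.) There are absolute constants $K_0,\rho>0$ with the following property. For every $w\ge1$, some Boolean circuit with at most $K_0w$ gates of fan-in at most two maps $\{0,1\}^w$ to words of length at most $K_0w$. Distinct inputs give words that differ in at least a fraction $\rho$ of the positions. Intermediate input lengths are handled by padding.
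- **(F2)** (Warren's bound; see Goldberg and Jerrum, 1995.) If $m\ge d$, then $m$ polynomials of degree at most $D\ge1$ in $d$ real variables take at most $(8eDm/d)^d$ sign patterns in $\{-,0,+\}^m$.
- **(F3)** (Haussler and Welzl, 1987; Blumer et al., 1989.) Consider a finite set system of VC dimension at most $D\ge1$, a probability measure on its ground set, and $\delta\in(0,1/2]$. Some set of $O(D\delta^{-1}\log(1/\delta))$ points meets every member of measure greater than $\delta$.

The next lemma is a standard consequence of (F1). Codes of this kind also appear in Druk and Ishai (2014).

**Lemma 7 (Nearly orthogonal words from local constraints).** There is an absolute constant $K_1$ such that, for every $w\ge1$, there is a system of at most $K_1w$ constraints on at most $K_1w$ variables in $\{\pm1\}$, with output variables $o_1,\dots,o_\ell$ and $\ell\le K_1w$, satisfying the following.

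1. Each constraint involves between one and three variables and allows between one and four assignments to them. Every variable occurs in some constraint.
2. The output words of the solutions form a set $\mathcal W\subseteq\{\pm1\}^\ell$ of size $2^w$.
3. Distinct $x,x'\in\mathcal W$ satisfy $\langle x,x'\rangle\le1/5000$.

*Proof.* Take the circuit from (F1), and fix $D$ with $(1-\rho)^D\le10^{-4}$. Form a random parity of its output as follows. Draw $D$ positions independently and uniformly, keep each draw with probability $1/2$, and take the parity of the kept bits, written as a sign.

Consider two inputs whose encodings have relative distance $\rho'\ge\rho$. The product of their two parities has mean $(1-\rho')^D\le10^{-4}$. Draw $\ell=3\cdot10^8w$ independent parities. By Hoeffding's inequality, the average product exceeds $2\cdot10^{-4}$ with probability at most
$$\exp(-10^{-8}\ell/2)=e^{-1.5w}<4^{-w}.$$
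By a union bound, some choice of parities works for all pairs of inputs.

Append these parities to the circuit, using at most $D$ gates for each. Introduce one variable for each input and each gate. Give each gate the constraint that it is evaluated correctly, and give each input a vacuous constraint. Solutions then correspond to inputs. Distinct inputs give distinct output words, because their correlation is below $1$. ∎

### A.2 The Instance for Theorem 2

Fix $w\ge1$ and a power of two $G$. Take the system from Lemma 7 and set
$$N=2^w,\qquad L=6,\qquad\lambda=b=\tfrac1{200},\qquad\kappa=\tfrac{1-b}4\in\big[\tfrac15,\tfrac14\big].$$
The actions are $0,\dots,4$. The exits, in layer 5, are
$$U=\{\mathsf{on},\mathsf{off},\mathsf{idle}\}\ \cup\ \{(r,j,\sigma):r\in[G],\ j\in[\ell],\ \sigma\in\{\pm1\}\}.$$

There are $G$ *blocks*. Block $g$ has its own copy of each of the following states.

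**Layer 4.** There is a *literal state* $(i,\sigma)$ for each variable $i$ and sign $\sigma$. Action $0$ moves to $\mathsf{on}$ or $\mathsf{off}$ with equal probability. Action $1$ moves to $\mathsf{on}$, and the remaining actions move to $\mathsf{off}$.

**Layer 3.** There are two kinds of states.

- Each constraint $C$ has a *constraint state*. Its nonzero actions are labeled by the assignments $\tau$ that $C$ allows, and every such assignment is used.
- Each $j\in[\ell]$ has an *output state*. Its nonzero actions are labeled by signs $\sigma$, and both signs are used.

**Layer 2.** There are two kinds of entries. Actions have no effect at either.

- Each variable $i$ has a *variable entry*, which moves to $(i,+1)$ or $(i,-1)$ with equal probability.
- Each constraint $C$ has a *constraint entry* $e_C$. It moves to the state of $C$ with probability $\kappa$, and otherwise to a uniformly random output state.

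The table gives the transitions out of layer 3. Its probabilities are measured from $e_C$, so an output state selects rows 2–5 with the listed probabilities divided by $1-\kappa$. The index $r$ is uniform on $[G]$.

| Row | State | Probability | Action $0$ | Action labeled $\tau$ or $\sigma$ |
|---|---|---|---|---|
| 1 | constraint $C$ | $\kappa$ | $\mathsf{idle}$ | literal $(i,\tau_i)$, with $i$ uniform in $C$ |
| 2 | output $j$ | $\kappa$ | $\mathsf{on}$ | $\mathsf{idle}$ |
| 3 | output $j$ | $\kappa$ | $\mathsf{on}$ | literal $(o_j,\sigma)$ |
| 4 | output $j$ | $\kappa$ | $(r,j,\pm1)$, with a uniform sign | $(r,j,\sigma h_g(r))$ |
| 5 | output $j$ | $b$ | $\mathsf{lose}$ | $\mathsf{win}$ |

A transition that skips a layer passes through a relay state at which actions have no effect. One relay per target and layer suffices, and no relay lies in layer 2. The instance has at most $K_2Gw$ states, for an absolute constant $K_2$.

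The law $p_0$ first picks a uniform block. It then picks a uniform constraint entry or a uniform variable entry of that block, each with probability $1/2$.

**Tests.** A *test* is a pair $(e,B)$, where $e$ is an entry and $B\subseteq U$. Its model has $p$ concentrated on $e$ and $u=1-\mathbf 1_B$ on $U$. This model belongs to $\mathcal M$.

Fix a constraint $C_0$. The tests of block $g$ are:

- $(e,\{\mathsf{on}\})$, $(e,\{\mathsf{off}\})$ and $(e,\{\mathsf{idle}\})$, for each entry $e$ of the block;
- $(e_{C_0},B_x)$ for each $x\in\mathcal W$, where $B_x=\{\mathsf{off}\}\cup\{(r,j,x_jh_g(r)):r\in[G],\,j\in[\ell]\}$.

Each block has $T\le6K_1w+N\le K_3N$ tests, for an absolute constant $K_3\ge1$.

The *excess* of $\pi$ on a test is
$$\operatorname{exc}(e,B)=q_e^\pi(B)-q_e^{\pi_{\rm ref}}(B).$$
Let $a_g$ be the probability that $\pi$ takes a nonzero action at a uniformly random output state of block $g$.

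From any entry of the block, the mass on $U$ does not depend on the policy. The mass on $\mathsf{win}$ is at most $ba_g$ under $\pi$, and zero under the reference. Hence, in the model of a test $(e,B)$ of block $g$,
$$\Delta^\pi(e,u)\le ba_g-\operatorname{exc}(e,B).\tag{4}$$

### A.3 Guarantees about the Tests

The first lemma says that a Markov policy with small excess on all tests of a block behaves almost like the reference there. This is the step that fails for mixtures.

**Lemma 8 (Rigidity).** Let $\pi\in\Pi_{\rm sto}$, and let $t$ be its largest excess on the tests of block $g$. Then $t\ge0$ and $a_g\le100t$. Moreover, $|\Delta^\pi(e,u)|\le30t$ for every entry $e$ of the block and every $u\in[0,1]^U$.

*Proof.* Let $y(i,\sigma)$ be the probability that $\pi$ moves from literal $(i,\sigma)$ to $\mathsf{off}$. Since $\pi$ is Markov, this does not depend on how the literal was reached.

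At a variable entry, the excesses on $\mathsf{on}$ and $\mathsf{off}$ sum to zero, so $t\ge0$. The test on $\mathsf{on}$ gives
$$y(i,+1)+y(i,-1)\ge1-2t.\tag{5}$$
Suppose for a contradiction that $a_g>100t$. Then $t<1/100$.

*Step 1: every constraint state is active.* Let $a_C$ be the probability of a nonzero action at the state of $C$. By rows 1 and 2, the excess on $(e_C,\{\mathsf{idle}\})$ equals $\kappa(a_g-a_C)$. Therefore
$$a_C\ge a_g-5t>95t\ge0 .$$

*Step 2: the literals encode a solution.* The reference never reaches $\mathsf{off}$ from $e_C$. Row 1 and the test $(e_C,\{\mathsf{off}\})$ thus give
$$\kappa\sum_\tau\pi(\tau\mid C)\,\frac1{|C|}\sum_{i\in C}y(i,\tau_i)\le t .$$
The weights $\pi(\tau\mid C)$ sum to $a_C$. So for some allowed assignment $\tau^C$, the inner average is at most $5t/a_C\le1/19$. Since $|C|\le3$,
$$y(i,\tau^C_i)\le\tfrac3{19}<\tfrac16\qquad\text{for all }i\in C .$$
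By (5), $y(i,-\tau_i^C)>0.98-\frac16>0.8$.

It follows that the assignments $\tau^C$ agree on shared variables, so together they form a solution. Its output word $x\in\mathcal W$ satisfies $y(o_j,-x_j)>0.8$ for every $j$.

*Step 3: the test for $x$ has large excess.* Fix an output index $j$. Rows 3 and 4 together place the following mass on $B_x$:

- $\kappa/2$ under action $0$;
- at least $\kappa$ under label $x_j$, by row 4;
- at least $0.8\kappa$ under label $-x_j$, by row 3.

In the other rows, the reference places no mass on $B_x$. Averaging over $j$ gives
$$\operatorname{exc}(e_{C_0},B_x)\ge0.3\kappa a_g\ge0.06a_g>t .$$
This contradicts the definition of $t$. Hence $a_g\le100t$.

*Step 4: the exit laws are close.* Split layer 5 into three groups: $\{\mathsf{on},\mathsf{off},\mathsf{idle}\}$, the exits $(r,j,\sigma)$, and $\{\mathsf{win},\mathsf{lose}\}$. From a given entry, the mass of each group does not depend on the policy.

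On the first group, the three values of $q_e^\pi-q_e^{\pi_{\rm ref}}$ sum to zero and are each at most $t$. Their positive parts therefore sum to at most $2t$. On the other two groups, the positive parts sum to at most $\kappa a_g$ and $ba_g$.

The total variation distance between $q_e^\pi$ and $q_e^{\pi_{\rm ref}}$ is thus at most $2t+100(\kappa+b)t\le30t$. Since $u$ takes values in $[0,1]$, this bounds $|\Delta^\pi(e,u)|$. ∎

The second lemma shows that every policy supported by a small ensemble fails many tests.

**Lemma 9.** Let $\eta=10^{-8}$, $\varphi=10^{-6}$ and $\Pi\in\{\Pi_{\rm det},\Pi_{\rm sto}\}$. Suppose that $\pi\in\Pi$ is $\eta V$-supported by $E\subseteq\overline{\mathcal M}$ with $|E|\le GN/20000$. Then more than $\varphi G$ blocks have a test whose model $M$ satisfies $\Gamma_M(\pi)<-\eta V$.

*Proof.* We may assume that $\pi$ is normal. Call a block *sound* if it has no such test. Suppose that at most $\varphi G$ blocks are unsound. We will construct a policy that beats $\pi$ by more than $\eta V$ throughout $E$.

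*Step 1: $\pi$ is close to the reference on sound blocks.* Let $t\ge0$ be the largest excess over all tests of sound blocks, and apply (3) to the model of a test attaining it.

Bound the first term of (3) using (4) and Lemma 8. In the second term, entries of sound blocks have $\Delta^\pi\le30t$. The remaining entries have $\Delta^\pi\le1$ and total $p_0$-mass at most $\varphi$. Thus
$$-\eta\le(1-\lambda)(100bt-t)+\lambda(30t+\varphi)\le-\frac t3+\lambda\varphi .$$
This gives $t\le3(\eta+\lambda\varphi)=4.5\cdot10^{-8}$. By Lemma 8, every entry $e$ of a sound block satisfies
$$|\Delta^\pi(e,u)|\le1.35\cdot10^{-6}\qquad\text{for all }u\in[0,1]^U.\tag{6}$$

*Step 2: the value of spelling a word.* For $x\in\mathcal W$, take a solution $\tau$ with output word $x$. A policy *spells $x$ in block $g$* if it makes the following deterministic choices there:

- each literal $(i,\tau_i)$ moves to $\mathsf{on}$, and each literal $(i,-\tau_i)$ moves to $\mathsf{off}$;
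- each constraint state chooses the restriction of $\tau$;
- each output state $j$ chooses $x_j$.

Such a policy has $\Delta=0$ at variable entries. At a constraint entry, rows 1–3 end in $\mathsf{on},\mathsf{idle},\mathsf{on}$, whereas under the reference they end in $\mathsf{idle},\mathsf{on},\mathsf{on}$. These contributions cancel, and rows 4 and 5 give
$$\Delta(e_C,u)=b-\frac\kappa2\langle h_g\otimes x,\ \xi_u\rangle,\qquad\xi_u(r,j):=u(r,j,-1)-u(r,j,+1).\tag{7}$$

Say that a model $(p,u)$ *penalizes* the pair $(g,x)$ if $\langle h_g\otimes x,\xi_u\rangle>1/50$. If it does not, then (7) is at least $\frac1{200}-\frac18\cdot\frac1{50}=\frac1{400}$.

*Step 3: each model penalizes few pairs.* This is the usual argument for the Johnson bound. The $GN$ vectors $h_g\otimes x$ have unit norm and pairwise inner products at most $1/5000$. Also $\|\xi_u\|\le1$.

Suppose a model penalizes $m\ge1$ pairs. Applying Cauchy–Schwarz to the sum of their vectors gives
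$$\frac{m^2}{2500}<m+\frac{m^2}{5000},$$
so $m<5000$.

The models of $E$ therefore penalize at most $GN/4$ pairs in total. At most $G/4$ blocks have all $N$ of their words penalized. So at least $(3/4-\varphi)G\ge G/2$ sound blocks have a word that no model of $E$ penalizes.

*Step 4: improving on $\pi$.* Let $\pi'$ spell such a word in each of these blocks and agree with $\pi$ elsewhere. Then $\pi'\in\Pi$, and $\pi'$ is normal.

Fix $M=(p,u)\in E$. By (6) and Step 2, the difference $\Delta^{\pi'}(e,u)-\Delta^\pi(e,u)$ is at least $-1.35\cdot10^{-6}$ at every entry. At the constraint entries of the changed blocks, it is at least $\frac1{400}-1.35\cdot10^{-6}$. Those entries have $p_0$-mass at least $1/4$. By (3),
$$\frac{J_M(\pi')-J_M(\pi)}V\ge\frac\lambda{1600}-1.35\cdot10^{-6}=1.775\cdot10^{-6}>\eta .$$
This holds for every $M\in E$, which contradicts the assumption that $\pi$ is $\eta V$-supported. ∎

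### A.4 Proof of Main Theorems

**Proof of Theorem 1.** Take $L=4$, $\lambda=1/2$ and $U=[G]\times\{\pm1\}$. Let $p_0$ be uniform on entries $e_1,\dots,e_G$. At $e_g$, draw $r$ uniformly from $[G]$.

- Action $0$ moves to $(r,h_g(r))$ with probability $4/5$, and otherwise to $\mathsf{lose}$.
- Action $1$ moves to $(r,-h_g(r))$ with probability $4/5$, and otherwise to $\mathsf{win}$.

The instance has $3G+8$ states.

Let $\pi$ be normal and $\varepsilon V$-supported by $E\subseteq\overline{\mathcal M}$ with $|E|\le k$. Let $a_g$ be its probability of taking action $1$ at $e_g$. With $\xi_u(r)=u(r,+1)-u(r,-1)$, we have, in each of the three policy classes,
$$\Delta^\pi(e_g,u)=a_g\Big(\tfrac15-\tfrac45\langle h_g,\xi_u\rangle\Big).$$

Call $g$ *free* if $\langle h_g,\xi_u\rangle\le1/8$ for every model of $E$. Since $\sum_g\langle h_g,\xi_u\rangle^2\le1$, at most $64k$ indices are not free.

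Set $a_g=1$ at every free index. By (3), this raises the return in every model of $E$ by at least $\frac V{20G}\sum_{g\text{ free}}(1-a_g)$. Because $\pi$ is $\varepsilon V$-supported,
$$\sum_{g\text{ free}}(1-a_g)\le20\varepsilon G .$$
Hence at least $G-64k-60\varepsilon G$ indices have $a_g\ge2/3$.

Let $M_g\in\mathcal M$ have $p$ concentrated on $e_g$ and $\xi_u=h_g$. In this model $\Delta^\pi(e_g,u)=-3a_g/5$, and $\Delta^\pi\le1/5$ at every entry. If $a_g\ge2/3$, then
$$\frac{\Gamma_{M_g}(\pi)}V\le-\frac{3a_g}{10}+\frac1{10}\le-\frac1{10}.$$

The planner's output has the same law under every $M_g$. Averaging over $g$ shows that some $M_g$ satisfies the claim. ∎

**Proof of Theorem 2.** We will choose $c\le\eta=10^{-8}$. It then suffices to consider a $(k,\eta V)$-planner with $(\eta V,\delta)$-RPI.

In the instance of Section A.2, the output has the same law under all $GT$ test models. Suppose $k\le GN/20000$. By Lemma 9, every possible output loses more than $\eta V$ on more than $\varphi G$ tests. For some test model, the probability of such a loss therefore exceeds $\varphi/T\ge c_1/N$, where $c_1=\varphi/K_3$. We conclude that
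$$\delta\le c_1/N\quad\Longrightarrow\quad k>GN/20000.\tag{8}$$

*Case $\delta\le c_1/2$.* Take $S_0\ge K_2$. Let $w\ge1$ be the largest integer with $\delta2^w\le c_1$ and $K_2w\le S$. Let $G$ be the largest power of two with $K_2Gw\le S$, so that $G>S/(2K_2w)$. By the maximality of $w$, one of the following holds.

- $\delta2^{w+1}>c_1$. Since $w\le\log_2(1/\delta)$, we get $GN\ge\dfrac{c_1S}{4K_2\,\delta\log_2(1/\delta)}$.
- $K_2(w+1)>S$. Then $GN\ge N\ge2^{S/K_2-1}$.

In either case, (8) gives the claim for a small enough absolute constant $c$.

*Case $c_1/2<\delta\le1/2$.* Use the instance of Theorem 1, with the largest power of two $G$ such that $3G+8\le S$. The RPI assumption forces
$$1-\frac{64k}G-60\eta\le\frac12,$$
so $k\ge G/129=\Omega(S)$. In this range $S/(\delta\log(1/\delta))=O(S)$, and the claim follows. ∎

**Proof of Theorem 3.** For $\pi\in\Pi$, let
$$R_\pi=\{M\in\mathcal M_\alpha:\Gamma_M(\pi)<v^\star\}.$$
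Restricting the adversary to $E$ cannot lower the value of (1). Hence $E\cap R_{\pi_E}=\emptyset$ for every nonempty $E\subseteq\mathcal M_\alpha$.

We claim that for every probability measure $\nu$ on $\mathcal M_\alpha$, some nonempty $E$ of size at most $k$ meets every $R_\pi$ with $\nu(R_\pi)>\delta$. Such an $E$ satisfies $\nu(R_{\pi_E})\le\delta$.

Assuming the claim, consider the finite zero-sum game in which one player chooses $E$, the other chooses $M$, and the first player loses $\mathbf 1\{M\in R_{\pi_E}\}$. Every mixed strategy $\nu$ has a response with loss at most $\delta$. By the minimax theorem, some distribution over $E$ has loss at most $\delta$ against every $M$, as required. It remains to prove the claim.

*Finite $\Pi$.* Draw $k$ models independently from $\nu$. A set of measure greater than $\delta$ is missed with probability less than $e^{-\delta k}\le1/|\Pi|$. A union bound proves the claim.

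*$\Pi=\Pi_{\rm sto}$.* Let $d_0$ be the initial distribution, and let $P_M^\pi$ and $r_M^\pi$ be the transition matrix and reward vector induced by $\pi$. Then
$$J_M(\pi)=\frac{d_0^\top\operatorname{adj}(I-\gamma P_M^\pi)\,r_M^\pi}{\det(I-\gamma P_M^\pi)} .$$
The denominator is positive. So membership of $M$ in $R_\pi$ is determined by the sign of a polynomial of degree at most $S$ in the $d=SA$ entries of $\pi$.

If $m\ge d$ models are shattered by the sets $R_\pi$, then (F2) gives $2^m\le(8eSm/d)^d$. Thus the VC dimension is $O(SA\log(2S))$, and (F3) proves the claim.

For the last statement of the theorem, put one worst-case model for each $\pi\in\Pi$ into $E$. The objectives on $E$ and on $\mathcal M_\alpha$ then coincide. ∎

## B Proofs for Sections 4 and 5

**Proof of Corollaries 4 and 5.** Suppose that $\pi$ maximizes (2) up to $cV$ for an ensemble $E\subseteq\mathcal M_\alpha$. The algorithm that always returns $\pi$ is then an $(|E|,cV)$-planner.

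If also $\Gamma_M(\pi)\ge-cV$ for every $M\in\mathcal M_\alpha=\mathcal M$, this algorithm has $(cV,0)$-RPI. Theorem 2 then gives $|E|\ge c\,2^{cS}$.

Applying this to an iterate of constraint generation proves Corollary 4. Applying it to an output of ARMOR, which has $\Gamma_M\ge0$ throughout $\mathcal M_\alpha$, proves Corollary 5. ∎

**Proof of Proposition 6.** We use the sampling argument of Althöfer (1994) and Lipton and Young (1994). By the minimax theorem, some distribution $\nu$ on $\mathcal M_\alpha$ satisfies $\mathbb E_{M\sim\nu}\Gamma_M(\pi)\le v^\star$ for all $\pi\in\Pi_{\rm det}$.

Draw $k=1+\lfloor2\varepsilon^{-2}S\ln A\rfloor$ models independently from $\nu$. For a fixed $\pi\in\Pi_{\rm det}$, the sample average of $\Gamma_M(\pi)$ exceeds $v^\star+\varepsilon V_{\max}$ with probability at most $e^{-k\varepsilon^2/2}<A^{-S}$. So for some sample, this happens for no deterministic policy, and hence for no mixture.

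An output of ARMOR has $\Gamma_M\ge v^\star$ in every sampled model. No mixture can therefore beat it by more than $\varepsilon V_{\max}$ in all of them. ∎

## C Related Work

Relative pessimism and the term RPI come from Cheng et al. (2022). Bhardwaj et al. (2023) extended them to arbitrary references using models. Their single-model implementation and their fixed-point lemma prompted our question. Uehara and Sun (2022) and Rigter et al. (2022) study the corresponding game for absolute pessimism.

Objective (1) appears earlier as robust baseline regret in Petrik et al. (2016). They show that its solutions may need to randomize, and they give an NP-hardness result. The closest hardness results that we know are those of Engelen et al. (2026). Under rectangular uncertainty, they prove that comparing two policies is coNP-hard, and that minimizing robust regret over deterministic memoryless policies in acyclic MDPs is $\Sigma_2^p$-complete. Their reductions, like ours, check the consistency of local choices, a device familiar from clause–variable tests in probabilistic proof systems. Our lower bounds concern the number of models and need no complexity assumption. They allow constant errors and stochastic policies, and they give the dependence on $\delta$.

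Zhang and Sandholm (2024) prove exponential lower bounds for the double oracle method in zero-sum games. Their example with exponentially large equilibrium support has approximate equilibria of small support. Their examples with a constant gap have small equilibria that the method is slow to find. In our setting no small ensemble supports a safe Markov policy, so a better search for ensembles cannot help. Proposition 6 shows that this depends on excluding mixtures. Janz et al. (2026) prove a lower bound on ensemble size that is linear in the dimension, for the different problem of exploration by ensemble sampling in linear bandits.

Theorem 3 combines the standard $\varepsilon$-net argument with the minimax theorem. It is close to the scenario approach of Calafiore and Campi (2006), which Rickard et al. (2023) apply to uncertain MDPs. Those works assume a distribution over models, and the minimax step removes that assumption. Theorem 2 shows that, for RPI with Markov policies, the familiar $1/\delta$ cost of sampling scenarios persists up to a logarithm even when the scenarios are chosen optimally and the uncertainty is rectangular.
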